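# Precedence Constraints and the Limits of Dynamic Allocation Indices

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gittins (1979) uses dynamic allocation indices to schedule $n$ independent stochastic jobs, pre-emptively and on one machine, for maximum expected discounted reward. We determine how much of this solution survives under arbitrary precedence constraints. A rule which pursues a single job earns at least $1/n$ of the optimum. When the discount factor and rewards are part of the data, written in binary, it is NP-hard to guarantee the fraction $n^{-1+\varepsilon}$, for any $\varepsilon>0$. With processing times written in unary, the exact problem is PSPACE-complete. Both hardness results hold when no chain contains more than three jobs and each processing time takes at most two values. Forwards induction always earns at least a quarter of the optimum, but cannot guarantee more than half.

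*Keywords:* STOCHASTIC SCHEDULING; PRECEDENCE CONSTRAINTS; DYNAMIC ALLOCATION INDICES; FORWARDS INDUCTION; HARDNESS OF APPROXIMATION; GAMES AGAINST NATURE

## 1. INTRODUCTION

*A scheduling problem with precedence constraints*

One machine serves $n$ jobs, whose processing times are independent and have known distributions. Each unit of time is given to one job, and work may be interrupted and resumed without cost. The jobs are partially ordered, and none may be started until all its predecessors are complete. If job $i$ is completed at time $s$ it earns $a^sV_i$, where $0<a<1$ and $V_i\geq 0$. We seek a policy with the greatest expected total reward.

*A rule which pursues one job*

For each job, calculate the expected reward from that job alone if the machine works only on it and its predecessors. Select the job for which this is greatest, and give priority to it and its predecessors.

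This rule ignores every reward but one, and makes no use of what is learnt along the way. It is easily shown to earn at least $1/n$ of the optimum. Our main result is that, unless P = NP, no efficiently computable policy has a guarantee with a better exponent.

Without constraints the problem is solved by the dynamic allocation index (DAI) theorem. Gittins (1979) derives this from the forwards induction theorem, which says that it is optimal repeatedly to maximize the expected reward per unit of discounted time. He remarks that, under appropriate conditions, the argument extends to precedence constraints. His explanation of why forwards induction works is that an opportunity which is passed over remains available. This is true under every partial order, so it is natural to ask whether the two theorems hold approximately with no further conditions. We find that the forwards induction theorem does, to within a constant factor, while the DAI theorem has no useful substitute of any efficiently computable form.

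Indices are known to be optimal when the constraints form out-trees (Glazebrook, 1976; Gittins *et al.*, 2011). For fixed processing times, Glazebrook and Gittins (1981) extend the decomposition of Sidney (1975) to discounted costs, and Monma and Sidney (1979) solve the series-parallel case. Glazebrook and Gittins (1993) bound the loss from forwards induction in terms of features of the particular problem. Qu and Gittins (2011) describe an application in which it performs well without being optimal.

For costs proportional to delay, the problem with arbitrary constraints is NP-hard even for fixed processing times (Lawler, 1978). It can nevertheless be approximated within a factor of two, by sharing the machine, without any knowledge of those times (Jäger and Warode, 2024). For discounted rewards we know of no earlier result which excludes even a constant-factor approximation on the assumption P ≠ NP alone.

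The closest hardness results use constraints under which *any one* of several predecessors releases a job. They include the PSPACE-hard stochastic scheduling problem of Papadimitriou (1985), the inapproximability of AND/OR scheduling (Goldwasser and Motwani, 1999), and a constant-factor bound for Pandora's problem (Boodaghians *et al.*, 2020). Moseley *et al.* (2026) give a recent account of hardness in stochastic scheduling. The device introduced here uses rare successes to make ordinary constraints imitate those of the "any one" kind.

Section 2 fixes the model, and Section 3 states the theorems and explains this device. Index policies are treated in Section 4, the two reductions in Sections 5 and 6, and forwards induction in Section 7.

## 2. JOBS AND POLICIES

The processing time $P_i$ of job $i$ takes finitely many values in $\{1,2,\ldots\}\cup\{\infty\}$, and $a^\infty=0$. An *outcome* is a realization of all the processing times. A job has *failed* once its processing time is known to be infinite. The *state* records which jobs are complete, which have failed, and how much processing each of the others has received.

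This is a finite Markov decision process, and we consider deterministic policies, which may depend on the whole history. Idling and working on failed jobs are allowed, though neither is ever of benefit. We write $R(x)$ for the maximum expected reward from state $x$, and $R$ for its value in the initial state.

Our constructions use three kinds of job.

* A *gate* has a fixed processing time, called its length.
* A *trial* with probability $p$ takes one unit with probability $p$, in which case it *succeeds*, and is otherwise never completed.
* A *prize* takes one unit.

Gates and trials carry no reward unless one is specified. A problem is *elementary* if all its jobs are of these kinds and no chain in the partial order has more than three members.

An *index policy* assigns to each job a function of the processing which that job has received. It works on an available unfinished job for which this function is largest, breaking ties in a fixed order. The functions may depend in any way on the data of the whole problem.

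A *stage* from state $x$ is a policy together with a stopping time $\tau\geq1$, possibly infinite. If $R_\tau$ is the expected discounted reward up to time $\tau$, the *rate* of the stage is
$$R_\tau/E(1-a^\tau).$$
Apart from a constant factor this is the ratio in Section 3 of Gittins (1979), where it is noted that the maximum is attained. A *forwards induction policy* carries out a stage of maximum rate, then a stage of maximum rate from the state reached, and so on.

For computational purposes the discount factor, probabilities and rewards are rationals written in binary. Finite processing times are written in unary, which only strengthens the hardness results. A *polynomial policy* is a deterministic algorithm which, given the data and the history up to time $t$, chooses the next job in time polynomial in $t$ and the length of the data.

We shall twice take $a=1-1/b$ for an integer $b\geq2$, and then
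$$\tfrac14\leq a^b\leq\tfrac12. \tag{1}$$

## 3. THE MAIN THEOREMS

**The Approximation Theorem.** *Let $0<\varepsilon<1$.*

(i) *In every problem with $n$ jobs, a fixed priority list, computable in polynomial time, earns at least $R/n$.*

(ii) *For every $n$ divisible by three there is an elementary problem with $n$ jobs in which no index policy earns more than $(3+\varepsilon)R/n$.*

(iii) *It is NP-hard to approximate $R$ within a factor $n^{1-\varepsilon}$, even for elementary problems. Unless* P = NP, *no polynomial policy earns at least $R/n^{1-\varepsilon}$ in every elementary problem.*

**The Completeness Theorem.** *Deciding whether $R$ exceeds a given rational number is PSPACE-complete. This remains true for elementary problems in which the rewards and $1/(1-a)$ are bounded by a polynomial in $n$.*

**The Forwards Induction Bounds.** *Every forwards induction policy earns at least $R/4$. For every $\varepsilon>0$ there is a problem in which every forwards induction policy earns at most $(\frac12+\varepsilon)R$.*

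The principal result is part (iii) of the first theorem. Its proof uses a discount factor close to one, and exponentially large rewards which are won with exponentially small probabilities.

To see how the constructions work, consider two gates, each followed by a trial with a small probability $p$. A prize of $p^{-2}$ follows both trials. The prize needs both gates, but a sensible policy completes only one of them and attempts its trial. It turns to the other gate only if this succeeds, so the expected time spent there is negligible. It thereby secures the whole expected value of the prize, which is one apart from discounting. In expectation, then, the prize is earned by completing *either* gate.

Gittins's opening problem has finite processing times and strictly positive rewards. Both hardness results hold in that setting too. Replacing $\infty$ by a large integer $H$ changes nothing before time $H$, so it alters the reward of a policy by at most $a^H\sum V_i$. In both reductions $1/(1-a)$ is polynomially bounded, and by (1) a polynomially bounded $H$ makes this error less than $1/4$. Adding $1/(4n)$ to each reward causes a further error of at most $1/4$. Both proofs have room for these errors.

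## 4. INDEX POLICIES

*Proof of part (i).* Let $A_j$ consist of job $j$ and all its predecessors. No policy completes $j$ before time $\sum_{i\in A_j}P_i$. By independence, its expected reward is therefore at most
$$u_j=V_j\prod_{i\in A_j}E\,a^{P_i}.$$
Hence $R\leq\sum_j u_j$. Giving priority to $A_j$ earns at least $u_j$, and we choose $j$ to maximize this. ∎

*Proof of part (ii).* Take $m=n/3$ separate triples. Each has a trial with probability $p$ and a gate of length $L$, neither with any predecessor, and a prize of $1/p$ which follows both.

Whenever an index policy works on a gate, it chooses the unfinished gate of largest index. The order in which gates are completed is thus not random. The prize following the $j$th gate in this order contributes at most $a^{jL}$, so the policy earns at most $a^L/(1-a^L)$.

Alternatively we may attempt all the trials, and then complete a triple whose trial succeeded. This gives
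$$R\geq a^{m+L+1}\{1-(1-p)^m\}/p.$$
The ratio of the two bounds tends to $1/m$ on letting $p\to0$, then $L\to\infty$, and then $a\to1$. ∎

This example exploits only the restricted form of an index policy. The next section deals with policies of any form.

## 5. A PROBLEM WHICH RESISTS APPROXIMATION

We use two published results. The first combines the PCP theorem (Arora *et al.*, 1998) with parallel repetition (Raz, 1998), applied to formulae with bounded occurrences as in Feige (1998).

*Result A.* For every $\eta>0$ there are integers $q$ and $d$ for which the following problem is NP-hard. We are given a graph with $M$ edges and all degrees between $1$ and $d$. Each edge has a non-empty set of permitted pairs of labels, from $\{1,\ldots,q\}$, for its two ends. We must distinguish the *satisfiable case*, in which some labelling of the vertices gives every edge a permitted pair, from the *unsatisfiable case*, in which no labelling does so for more than $\eta M$ edges.

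The second follows from the linear-degree extractors of Zuckerman (2007), with error $\frac12$.

*Result B.* For every $\delta\in(0,1)$ there are constants $c\in(0,1]$ and $C$ with the following property. For all large $r$ there are an integer $s\geq cr$ and a map $\Gamma$, computable in polynomial time, which assigns to each string in $\{0,1\}^r$ a non-empty set of at most $Cr$ elements of $\{0,\ldots,2^s-1\}$. The sets assigned to any $2^{\delta r}$ or more strings have a union of size at least $2^{s-1}$.

The representation of labels by jobs follows Goldwasser and Motwani (1999). The use of Result B to enlarge a gap follows Zuckerman's treatment of the clique problem.

*Strings and keys*

Fix an integer $J>9/\varepsilon$, and apply the two results with $\eta=1/(128J^2)$ and $\delta=1/J$. We may assume that $M$ exceeds any given constant. Put
$$r=\lceil c^{-1}\log_2M\rceil,\qquad Q=2^r.$$
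Then $M\leq Q\leq2M^{1/c}$ and $2^s\geq M$. Number the edges from $0$ to $M-1$. The *edges of* a string $e\in\{0,1\}^r$ are the residues modulo $M$ of the elements of $\Gamma(e)$.

A *key* for $e$ is a set of (vertex, label) pairs obtained by choosing one permitted pair of labels for each edge of $e$. Different choices need not agree at a common vertex. Every string has at least one key, and at most $q^{2Cr}=Q^\kappa$ keys, where $\kappa=2C\log_2q$.

A set $S$ of (vertex, label) pairs *opens* $e$ if it contains a key for $e$. Write $S_v$ for the set of labels which $S$ gives to vertex $v$, and $d_v$ for the degree of $v$.

**Lemma 1.** *In the unsatisfiable case, a set $S$ with $\sum_vd_v|S_v|\leq JM$ opens fewer than $Q^{1/J}$ strings.*

*Proof.* Call an edge $uv$ covered if $S_u\times S_v$ contains a permitted pair. The sum of $|S_u|+|S_v|$ over all edges is at most $JM$, so this quantity exceeds $8J$ for at most $M/8$ edges. Every other edge has $|S_u||S_v|\leq16J^2$.

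Label the vertices independently, choosing uniformly from $S_v$ whenever it is non-empty. A covered edge of the second kind receives a permitted pair with probability at least $1/(16J^2)$. There are therefore at most $16J^2\eta M=M/8$ such edges, and at most $M/4$ covered edges in all.

The number of integers in $\{0,\ldots,2^s-1\}$ whose residues are covered edges is at most
$$(M/4)\lceil2^s/M\rceil<2^{s-1}.$$
These integers include $\Gamma(e)$ for every opened string $e$, so the lemma follows from Result B. ∎

*The scheduling problem*

Let $k\geq\kappa+2$ be a fixed multiple of $J$. Let $z$ be the number of triples $(i,e,w)$ in which $1\leq i\leq k$, $e$ is a string and $w$ is a key for $e$. Thus $z\leq kQ^{\kappa+1}$. Put
$$N=Q^k,\qquad g=kr/J,\qquad \ell=gz,\qquad a=1-\frac1{Mz},\qquad p=\frac1{2zN}.$$
Since $2^g=N^{1/J}$, inequality (1) gives
$$N^{-2/J}\leq a^{M\ell}\leq N^{-1/J}. \tag{2}$$

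The jobs are as follows.

1. For each vertex $v$ and each label there is a gate of length $d_v\ell$.
2. For each triple $(i,e,w)$ there is a trial with probability $p$, which follows the gates in $w$.
3. For each sequence of strings $\mathbf e=(e_1,\ldots,e_k)$ there is a prize. It follows *all* the trials $(i,e_i,w)$, for every $i$ and every key $w$ for $e_i$. If there are $h(\mathbf e)$ such trials, its reward is $p^{-h(\mathbf e)}$.

This problem is elementary. As $k$ is constant it can be written down in polynomial time, and for large $M$ we have $N\leq n\leq2N$.

Let $\omega(\mathbf e)$ be the outcome in which exactly the trials preceding prize $\mathbf e$ succeed. Given that those trials succeed, this outcome has probability at least $1-zp=1-1/(2N)$.

**Lemma 2.** *In the satisfiable case, $R\geq\frac12N^{1-8/J}$.*

*Proof.* Complete the gates of a satisfying labelling, which takes time $2M\ell$. They open every string. For each $i$ and $e$, attempt one available trial $(i,e,w)$. If for each $i$ there is exactly one success, at the string $e_i$ say, work through the remaining predecessors of prize $\mathbf e$ and then the prize itself.

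In the outcome $\omega(\mathbf e)$ this wins prize $\mathbf e$. The additional gates take time at most $kCr\cdot2q\cdot d\ell$, which is at most $M\ell$ for large $M$. The trials and the prize take at most $z+1\leq M\ell$ altogether. The prize is therefore won by time $4M\ell$.

Each of the $N$ distinct outcomes $\omega(\mathbf e)$ has probability at least $\frac12p^{h(\mathbf e)}$, and so contributes at least $\frac12a^{4M\ell}$. Now use (2). ∎

Put $T=JM\ell$. For any policy, let $F$ be the number of sequences $\mathbf e$ such that, in the outcome $\omega(\mathbf e)$, prize $\mathbf e$ is won by time $T$.

**Lemma 3.** *In either case, the policy earns at most $F+2$. In the unsatisfiable case, $F\leq k!\,N^{1/J}$.*

*Proof.* Let $t(\mathbf e)$ be the time at which prize $\mathbf e$ is won. Its expected reward equals the conditional expectation of $a^{t(\mathbf e)}$ given that its trials succeed. This is at most $1$. If $\mathbf e$ is not counted in $F$, it is at most $a^T+1/(2N)$, which is less than $2/N$ by (2). Summation proves the first assertion.

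For the second, consider a set $\alpha$ of pairs $(i,e)$. Let $\omega(\alpha)$ be the outcome in which exactly the trials $(i,e,w)$ with $(i,e)\in\alpha$ succeed. Let $S(\alpha)$ be the set of gates which the policy completes by time $T$ in this outcome. Their total length is at most $T$. By Lemma 1, $S(\alpha)$ opens fewer than $Q^{1/J}$ strings.

Suppose that $\mathbf e$ is counted in $F$. In the outcome $\omega(\mathbf e)$, for each $i$ there is a first time, before $T$, at which a trial $(i,e_i,w)$ is attempted. List the values of $i$ in order of these times as $i_1,\ldots,i_k$, and put
$$\alpha_j=\{(i_1,e_{i_1}),\ldots,(i_j,e_{i_j})\},\qquad 0\leq j<k.$$

The policy behaves identically in $\omega(\mathbf e)$ and $\omega(\alpha_j)$ up to and including its first choice of a trial on which these outcomes differ. That trial has the form $(i_{j+1},e_{i_{j+1}},w)$. It is available before time $T$, so $S(\alpha_j)$ opens $e_{i_{j+1}}$.

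Given $\alpha_j$, there are thus $k-j$ possibilities for $i_{j+1}$ and fewer than $Q^{1/J}$ for $e_{i_{j+1}}$. Multiplying over $j$ gives $F\leq k!\,Q^{k/J}$. ∎

*Proof of part (iii).* Since $9/J<\varepsilon$ and $n\leq2N$, for large $M$ we have
$$\tfrac12N^{1-8/J}>n^{1-\varepsilon}\,(k!\,N^{1/J}+2). \tag{3}$$
By Lemmas 2 and 3, an approximation to $R$ within a factor $n^{1-\varepsilon}$ distinguishes the two cases of Result A.

Now suppose that a polynomial policy always earns at least $R/n^{1-\varepsilon}$. We can compute its value of $F$ in polynomial time, by running it up to time $T$ in each of the $N$ outcomes $\omega(\mathbf e)$. By (3) and the two lemmas, $F>k!\,N^{1/J}$ precisely in the satisfiable case. Hence P = NP. ∎

## 6. A GAME AGAINST NATURE

We turn to the Completeness Theorem. Once idling and work on failed jobs are excluded, the number of decisions is at most the sum of the largest finite processing times. The dynamic programming recursion then has polynomial depth, and its values are rationals of polynomial length. Depth-first evaluation places the problem in PSPACE.

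For hardness, let $\phi$ be a conjunction of $c\geq1$ clauses, each with at most three literals, in variables $x_1,y_1,\ldots,x_k,y_k$. The variables are set in this order. A player chooses each $x_i$, knowing the earlier values, and the $y_i$ are independent fair bits.

*Result C.* It is PSPACE-hard to distinguish the case in which the player can satisfy $\phi$ with certainty from the case in which no strategy does so with probability greater than $\frac12$.

This follows from the interactive proofs of Shamir (1992), which use public coins and have perfect completeness. The verifier's final computation is expressed by clauses in auxiliary variables which the player sets last, and dummy variables make the moves alternate. See also Condon *et al.* (1997).

*An undiscounted problem*

We first consider a problem with no discounting, in which each unit of time costs one and the policy may stop when it likes. Let $G$ be the total reward and $\tau$ the time used, and let $\Phi$ be the maximum of $E(G-\tau)$.

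There are $k+1$ *rounds*. Round $i$ sets the pair $(x_i,y_{i-1})$, where $y_0$ and $x_{k+1}$ are dummies. The jobs are as follows.

1. Each round has four gates of length $D$, one for each value of its pair. For $1\leq i\leq k$, the gates of round $i+1$ with $y_i=0$ carry reward $U$.
2. Each gate in rounds $1,\ldots,k$ is followed by a trial with probability $\frac12$, called its *coin*. For each coin of round $i$, and each gate of round $i+1$ with $y_i=1$, a prize of $2U$ follows both.
3. For each clause, consider the ways of choosing one gate from each round containing a variable of that clause. Each choice which satisfies the clause is followed by a prize of $U$.
4. Each gate is also followed by a *rare trial* with probability $p$. In each round, a prize of $2Dp^{-4}$ follows all four rare trials.

The number $n_0$ of these jobs does not depend on the parameters. Put $U=4(n_0+6)$, let $D$ be the sum of all the rewards in items 1–3, and put
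$$p=\frac1{3(k+1)D},\qquad \Theta=(k+1)D+U(c+3k/2).$$

Item 4 makes it worthwhile to complete exactly one gate in each round. Item 2 rewards a correct copy of the preceding coin, and so encourages the policy to take the rounds in order.

**Lemma 4.** *In the first case of Result C, $\Phi\geq\Theta-n_0-1$. In the second, $\Phi\leq\Theta-n_0-6$.*

*Proof.* In the first case, take the rounds in order, completing one gate in each and attempting its coin, if it has one. Let $y_i=1$ if the coin of round $i$ succeeded and $y_i=0$ otherwise, and choose the $x_i$ by a winning strategy. Collect the available prizes of items 2 and 3. The expected reward so far is $U(c+3k/2)$.

Next, in each round, attempt the available rare trial. If it succeeds, complete the other three gates, attempt their rare trials, and collect the prize if possible. This earns $2D$ per round in expectation. The expected total time is at most $(k+1)D(1+3p)+n_0$, and the first bound follows.

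In the second case consider any policy, and let $N_i$ be the number of gates which it completes in round $i$. The event that it attempts at least one rare trial of round $i$ is independent of the processing times of those four trials, and implies $N_i\geq1$. The expected reward from their prize is therefore at most $2D\,P(N_i\geq1)$. Also
$$2D\,\mathbf 1\{N_i\geq1\}-DN_i\leq D\,\mathbf 1\{N_i=1\}.$$
Writing $G'$ for the reward from items 1–3, we obtain
$$E(G-\tau)\leq E\Big[D\sum_i\mathbf 1\{N_i=1\}+G'\Big]. \tag{4}$$

The coins of a round are independent and identically distributed, and none can be attempted before its gate is complete. We may therefore assign their results in the order in which their gates are completed. Let $r_1,\ldots,r_k$ be independent fair bits, drawn in advance, with $r_i=1$ meaning success for the coin of the first gate completed in round $i$. Let this same gate determine the values of $x_i$ and $y_{i-1}$.

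Call a run *perfect* if every $N_i=1$, every $y_i=r_i$, and $\phi$ is satisfied. When every $N_i=1$, items 1 and 2 yield at most
$$U\sum_{i=1}^k(1-y_i+2y_ir_i)=U\sum_{i=1}^k\big(r_i+\mathbf 1\{y_i=r_i\}\big),$$
and item 3 yields at most $U$ for each satisfied clause. When some $N_i\neq1$, the bracket in (4) is at most $(k+1)D$, because $G'\leq D$. In all cases the bracket is at most
$$(k+1)D+U\Big(c+k+\sum_{i=1}^kr_i\Big)-U\,\mathbf 1\{\text{the run is not perfect}\}.$$
Hence
$$E(G-\tau)\leq\Theta-U\,P(\text{the run is not perfect}). \tag{5}$$

Let $O$ be the event that, for some $i$, a gate of round $i+1$ is completed while no gate of round $i$ is complete. At the first such moment $y_i$ is fixed, and $r_i$ has had no influence on the run. The probability that $O$ occurs and the run is perfect is thus at most $\frac12P(O)$.

Until $O$ occurs, the $x_i$ are fixed in order, each before $r_i,\ldots,r_k$ can influence the run. A player may therefore simulate the policy, using nature's bits as the $r_i$ and generating the other processing times privately. If $O$ occurs or the policy stops, the player continues arbitrarily. This strategy wins whenever the run is perfect and $O$ does not occur, an event which must consequently have probability at most $\frac12$.

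The probability of a perfect run is therefore at most
$$\tfrac12P(O)+\min\{\tfrac12,\,1-P(O)\}\leq\tfrac34.$$
Substitution in (5) gives the second bound. ∎

*Restoring the discount factor*

Let $T_0$ be the sum of the finite processing times of the $n_0$ jobs. The expected total reward of all jobs which are capable of completion is at most $Y=(2k+3)D$. Put
$$b=T_0(T_0+Y),\qquad a=1-1/b,\qquad L=b\lceil\log_2Y\rceil.$$
Add one unconstrained gate of length $L$ and reward $ba^{-L}$. By (1), this reward is at most $4bY^2$, and $a^LY\leq1$.

If $\tau\leq T_0$ units are spent on other jobs before the new gate is completed, it earns $ba^\tau$, where
$$b-\tau\leq ba^\tau\leq b-\tau+\tau^2/b\leq b-\tau+1.$$
Following an optimal undiscounted policy and then processing the new gate gives
$$R\geq b+\Phi-YT_0/b\geq b+\Phi-1.$$

Conversely, take an optimal discounted policy which neither idles while useful work remains nor works on failed jobs. Its work on the other jobs, up to the completion of the new gate, defines an undiscounted policy. All later rewards contribute at most $a^LY\leq1$. Hence $R\leq b+\Phi+2$.

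By Lemma 4, the two cases of Result C give $R\geq b+\Theta-n_0-2$ and $R\leq b+\Theta-n_0-4$ respectively. The problem is elementary and can be constructed in polynomial time. Its rewards, its finite processing times and $b$ are polynomially bounded in $n$. This proves the Completeness Theorem. ∎

## 7. FORWARDS INDUCTION

*The lower bound*

We compare a policy with an optimal policy run after it, a familiar step in the analysis of greedy covering rules (Feige *et al.*, 2004; Golovin and Krause, 2011).

Suppose that any policy is run from state $x$ up to a bounded stopping time $\rho$. Let $x_\rho$ be the state reached, and $G$ the undiscounted reward of the jobs completed. Then
$$R(x)\leq E\{G+R(x_\rho)\}. \tag{6}$$
To see this, continue after $\rho$ by simulating an optimal policy for $x$ from its beginning. When it calls for a unit of processing which has already been performed, read off the result. Otherwise perform that unit. This respects the constraints, since a job complete in the simulation is complete in reality. Each job unfinished at $\rho$ is completed no later, counting from $\rho$, than under the optimal policy. The other jobs contribute at most $G$ to that policy's reward, and (6) follows.

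Now take a stage from $x$ with maximum rate $\lambda$ and stopping time $\sigma$. Almost surely $R(x_\sigma)\leq\lambda$ when $\sigma<\infty$. Otherwise the rate could be increased by continuing optimally for ever on the event $R(x_\sigma)>\lambda$.

Let $t\geq0$ be the largest integer with $a^t\geq\frac12$, and put
$$\rho=\min(\sigma,t),\qquad A=E(1-a^\sigma;\ \sigma\leq t),\qquad B=P(\sigma>t).$$
Since $a^{t+1}<\frac12$, the stage earns $R_\sigma\geq\lambda(A+\frac12B)$.

Modify the stage so that, if $\sigma>t$, it follows an optimal policy for ever from time $t$. Its rate is at most $\lambda$, and its denominator is $A+B$. Thus
$$a^t\big[EG+E\{R(x_t);\ \sigma>t\}\big]\leq\lambda(A+B).$$
We also have
$$E\{R(x_\sigma);\ \sigma\leq t\}\leq\lambda A+E\{a^\sigma R(x_\sigma)\}.$$
Substituting these in (6) gives
$$R(x)\leq\lambda(3A+2B)+E\{a^\sigma R(x_\sigma)\}\leq4R_\sigma+E\{a^\sigma R(x_\sigma)\}.$$
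Apply this to successive stages. The remainder after $j$ stages is at most $a^j\sum V_i$, so every forwards induction policy earns at least $R/4$. ∎

*The example*

Choose integers $h,m,d\geq2$, and put
$$\gamma=1-1/h,\qquad w_j=\gamma^{j-1},\qquad\beta=\frac{h+1}{h+2},\qquad a=\beta^{1/d}.$$
There is one gate, whose length $L$ satisfies $a^L\leq1-\beta$. For each $j=1,\ldots,m$ there are three more jobs:

* a *slow trial*, with no predecessor or reward, which takes $d$ units with probability $p$ and is otherwise never completed;
* a *quick trial*, which is an ordinary trial with probability $p$ and follows the gate;
* a prize of $w_jp^{-2}$, which follows both trials.

Let $\omega_0$ be the outcome in which all trials fail, and $\omega_j$ that in which only the two trials numbered $j$ succeed. We let $p\to0$ with the other parameters fixed. All error terms below are uniform over policies.

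Suppose that slow trials $1,\ldots,i-1$ have failed and nothing else has been processed. We claim that, for small $p$, every stage of maximum rate consists in the outcome $\omega_0$ of exactly $d$ units of work on slow trial $i$.

One possible stage attempts that trial and, on success, processes the gate, quick trial $i$ and prize $i$, stopping at any failure. Its rate tends to
$$a^{L+2}w_i\,\beta/(1-\beta)=a^{L+2}w_i(h+1). \tag{7}$$

Consider any stage, and let $t$ be its stopping time in $\omega_0$. Its denominator is at least $(1-2mp)(1-a^t)$. As in Lemma 3, prize $j\geq i$ contributes $w_ja^{t_j}+O(p)$, where $t_j$ is its completion time in $\omega_j$, taken to be infinite if the stage stops first. There are two cases.

*Case 1: $t\geq L$.* Every $t_j$ is at least $L+d$, and $\sum_{j\geq i}w_j\leq hw_i$. The rate is at most
$$a^L\beta hw_i/(1-a^L)+O(p)\leq a^Lhw_i+O(p).$$
The leading term is strictly less than (7), because $a^2(h+1)\geq\beta(h+1)>h$.

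*Case 2: $t<L$.* No quick trial is attempted in $\omega_0$. Let $j_1,\ldots,j_u$ be the slow trials found to fail during the stage in this outcome, in order, so that $t\geq ud$. For any other $j\geq i$, the stage runs identically in $\omega_j$ and $\omega_0$, and wins nothing. For $j=j_v$ we have $t_j\geq vd+L+2$. The rate is thus at most
$$a^{L+2}\sum_{v=1}^uw_{j_v}\beta^v\Big/(1-a^t)+O(p).$$
Now $\sum_{v=1}^u\beta^v=(h+1)(1-\beta^u)$, and the $w_j$ are strictly decreasing. The leading term is therefore strictly less than (7) unless $u=1$, $j_1=i$ and $t=d$. It takes only finitely many values, so the claim follows.

In $\omega_0$, then, every forwards induction policy works through the slow trials in order before touching the gate. In $\omega_j$ it cannot win prize $j$ before time $jd+L$, so it earns at most
$$a^L\beta/(1-\gamma\beta)+O(p).$$

Another policy completes the gate, attempts all the quick trials, and follows up any success. In $\omega_j$ it wins by time $L+m+d+1$, whence
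$$R\geq a^{L+m+1}\beta h(1-\gamma^m)-O(p).$$
Since $1-\gamma\beta=(2h+1)/\{h(h+2)\}$, the ratio of these bounds tends, as $p\to0$, to
$$\frac{h+2}{(2h+1)\,a^{m+1}(1-\gamma^m)}.$$
Taking $h$, then $m$, and then $d$ sufficiently large brings this below $\frac12+\varepsilon$. ∎

## 8. POSSIBLE FURTHER DEVELOPMENTS

Under general precedence constraints the two main theorems of Gittins (1979) part company. The freedom to postpone an opportunity is enough to keep forwards induction within a constant factor of the optimum. It is not enough, unless P = NP, to let any efficient policy do nearly as well. Three questions remain.

(i) The exact guarantee of forwards induction lies between $\frac14$ and $\frac12$. We do not claim that either bound is sharp.

(ii) The reduction in Section 5 needs very large rewards and a discount factor which depends on the problem. It leaves open the best approximation factor for polynomially bounded rewards, or for a fixed discount factor.

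(iii) Both reductions use jobs with several predecessors and jobs with several successors. It would be useful to know what can be guaranteed for in-trees and for series-parallel orders, where the problem with fixed processing times is efficiently soluble.
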